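\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ev}{\mathcal{E}}

\begin{document}

\title{\LARGE The Minimax Regret of Distributed Learning for\\ Stable Spectrum Sharing over Interference Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a large wireless network can learn a Gale--Shapley stable channel allocation when it has no control channel. In our model, $L$ cells share $S$ channels over an interference graph of bounded degree, the rates are unknown restless Markov processes, and a cell observes only the outcomes of its own transmissions. Regret is the cumulative instability of the worst-off cell over $T$ slots. No gap between mean rates is assumed.

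We determine the minimax regret of large networks up to factors polylogarithmic in $L$ and $T$. It is $T^{1/2}$ if a cell can tell when its transmission collided, and $T^{5/9}$ if it sees only the rate it obtained. The upper bounds are attained by a new algorithm, COAST (Coarse-Optimism Allocation for STability). The $T^{5/9}$ lower bound holds for every policy, already on graphs of degree three with independent Bernoulli rates. In a network of fixed size the exponent is $1/2$ under both kinds of feedback. Collision sensing thus has a polynomial value that appears only at scale.
\end{abstract}

\begin{IEEEkeywords}
Spectrum sharing, interference graphs, stable matching, multi-player bandits, collision sensing, minimax regret.
\end{IEEEkeywords}

\section{Introduction}

Dense wireless networks reuse a few channels across many cells, often without a central planner. The constraints are described by an interference graph, in which adjacent cells cannot use the same channel at the same time. Maximizing the sum rate on such a graph is NP-hard. Ben Ami and Cohen \cite{benami} therefore proposed to seek an allocation that is stable in the sense of Gale and Shapley \cite{gs}, extending the fully interfering model of \cite{leshem}. When the mean rates are known, a greedy procedure finds one.

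Didi and Cohen \cite{didi} posed the learning version of this problem for restless Markov channels with unknown statistics, following the fully interfering case in \cite{gafni}. Their SMILE algorithm has logarithmic regret on each fixed network. The bound grows with the inverse squared gaps between mean rates and contains terms of order $L^2\log T$. The algorithm uses a network-wide interrupt signal, together with carrier sensing or local messages. The basic question about scalability remains open: \emph{how fast can every cell of a very large network approach stability, using only the outcomes of its own transmissions?}

A second question concerns the feedback. A cell that obtains rate zero may not know whether it collided or met a bad channel state. In a single collision domain, collision sensing is not needed for the optimal order of regret in $T$ \cite{lugosi,bbs,huang}. This was recently shown even for adversarial rewards \cite{gan}. These bounds are polynomial in the number of players, so they do not say whether sensing matters in a large spatial network.

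We answer both questions.

\subsection{Main Results}

\noindent\textbf{1) The minimax regret of large networks:} We measure the instability of a cell by the gain of its best blocking move, and take the worst cell. Up to polylogarithmic factors, the minimax regret is $T^{1/2}$ with collision sensing and $T^{5/9}$ without it (Corollary~\ref{cor}). To our knowledge, these are the first matching bounds for learning stable allocations on interference graphs.

\smallskip
\noindent\textbf{2) A scalable algorithm with no control channel:} COAST needs no identifiers, carrier sensing, global signals, or knowledge of the graph. Its regret depends on $L$ only through $\log L$ (Theorem~\ref{thm:up}). The main idea is to round the optimistic indices of poorly sampled channels up to a coarse grid. This bounds the number of reallocations that one revised estimate can set off, whatever the size of the network.

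\smallskip
\noindent\textbf{3) A lower bound for all policies:} We construct networks that behave as nested counters. Staying nearly stable forces them through many allocations, and a few cells with weak channels must follow these changes. A counting argument shows that they cannot do so cheaply without collision sensing (Theorem~\ref{thm:low}).

\subsection{Other Related Work}

Bandit learning in matching markets was studied in \cite{liu}. Instability as a loss function is due to Jagadeesan et al.\ \cite{jag}, in a centralized setting. So is the observation that optimism bounds instability by the confidence widths of the matched pairs. As in \cite{tekin,llz,didi}, our benchmark is defined by the stationary means of the restless channels. Competing with policies that exploit channel memory \cite{ortner} is a different problem.

Several of our tools are adapted from elsewhere. Signalling through deliberate collisions is used in \cite{sic,huang}, and our broadcast and coloring routines are in the style of the beeping model \cite{beep}. Running a long computation in which each node acts only rarely is the idea of the sleeping model \cite{sleep}. The ability of greedy independent sets to simulate Boolean circuits underlies their P-completeness \cite{cook}.

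\section{Network Model and Problem Statement}

\subsection{Network Model}

The cells are the vertices of a graph $G$ with at most $L$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. There are $S$ channels. A \emph{pair} $v=(\ell,s)$ consists of a cell and a channel. Its rate $r_v(t)\in[0,1]$ is a function of a finite, irreducible, aperiodic Markov chain, which starts from an arbitrary state at time $0$ and moves in every slot. The chains are independent. The stationary mean $\mu_v$ is unknown. Each chain comes within total variation distance $1/4$ of stationarity in $t_{\rm mix}\ge1$ steps.

In each slot $t=1,\dots,T$, a cell transmits on one channel or stays silent. A transmission \emph{collides} if a neighbor uses the same channel, and is \emph{successful} otherwise. The cell observes $r_v(t)$ after a success and $0$ after a collision. A silent cell observes nothing. With \emph{collision sensing}, a transmitting cell is also told whether it collided.

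Under a \emph{policy}, each cell acts on its own past observations and random bits. The cells start together and know $T,L,\Delta,S$ and $t_{\rm mix}$.

\subsection{Notation}

Two distinct pairs \emph{conflict} if they have the same cell, or the same channel and adjacent cells. In the second case they are \emph{neighbors}. Let $N[v]$ consist of $v$ and the pairs that conflict with it. Put
\[
d=\Delta+S,\qquad \Lambda=\log_2(2LST),
\]
so that $|N[v]|\le d$. We write $A\lesssim B$ if $A\le(d\Lambda)^cB$ for an absolute constant $c$. The letter $C$ denotes a fixed, sufficiently large absolute constant. Durations are rounded up to integers.

\subsection{Stable Allocations}

An \emph{allocation} is a set of pairwise non-conflicting pairs. As in \cite{benami}, a cell may be unassigned. The successful pairs in slot $t$ form an allocation $I_t$.

\begin{definition}
The blocking gain of a pair $v$ under an allocation $I$ is
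\[
g_v(I)=\Big(\mu_v-\max_{u\in I\cap N[v]}\mu_u\Big)^+,
\]
where an empty maximum is $0$. The allocation is stable if $g_v(I)=0$ for all $v$.
\end{definition}

Thus $g_{(\ell,s)}(I)>\varepsilon$ means that cell $\ell$ gains more than $\varepsilon$ by moving to $s$, and that on $s$ it beats every neighbor assigned there by more than $\varepsilon$. For distinct positive means, this is the stability condition of \cite{benami,didi}.

Stability is checked locally but is not determined locally. On a path with one channel and decreasing means, the stable allocation takes every other cell. Exchanging the first two means changes the assignment of every cell.

\subsection{Objective}

The regret of a policy is
\begin{equation}\label{eq:regret}
\Reg(T)=\mathbb{E}\Big[\max_{\ell}\sum_{t=1}^T\max_s g_{(\ell,s)}(I_t)\Big].
\end{equation}
For an isolated cell this is the usual bandit regret. Let $\Reg^*(T,L)$ be its infimum over policies of the supremum over networks with the given $L,\Delta,S$ and $t_{\rm mix}$.

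The sum-rate regret of \cite{didi} does not serve here, since it can be negative for a policy that is never stable. An example is a one-channel path with means $1/2,2/3,1/2$ in which the end cells always transmit. Its cell-by-cell version is linear in the worst case, because two neighbors whose means differ by $1/T$ cannot learn which of them is entitled to a channel.

\section{The COAST Algorithm}

COAST has one exploration phase, followed by alternating allocation and exploitation phases. We first describe it without collision sensing. Let
\[
K=\lceil T^{1/9}\rceil,\qquad \gamma=K^{-4},\qquad q=1/(\Delta+1).
\]
Time is grouped into frames of $t_{\rm mix}\lceil\log_2(LST^2)\rceil$ slots. A cell repeats one action throughout a frame and uses only the last observation. The observed rates are then essentially independent (Lemma~\ref{lem:iid}). In the rest of this section, ``slot'' means frame.

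A transmission is \emph{confirmed} if it returns a positive rate. A collided transmission is never confirmed. A successful one is confirmed with probability $\nu_v=\Pr(r_v>0)\ge\mu_v$.

\subsection{The Exploration Phase}

\emph{Screening.} For each channel in turn, every cell transmits with probability $q$ in each of $C\Lambda/(q\gamma)$ slots. A pair with fewer than $C\Lambda/6$ confirmations is discarded and never used again. The other pairs are \emph{kept}.

\emph{Local broadcast with parameter $\nu$.} This subroutine lets each participating pair learn the set of messages held by its participating neighbors. Messages have a common length $b\lesssim1$, and other pairs are not used. Each channel in turn has $C\Lambda/q$ trials. A trial consists of $2b$ windows of $C\Lambda/(q\nu)$ slots.

In each trial, a participant is a speaker with probability $q$ and a listener otherwise. A speaker encodes $0$ as $10$ and $1$ as $01$. It transmits throughout the windows marked $1$ and is silent in the others. A listener transmits with probability $q$ in every slot. It reads a window as $0$ if it gets a confirmation there, and as $1$ otherwise. It records the resulting word if that word is a valid encoding.

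\emph{Coloring.} The following step is repeated $C\Lambda$ times. Each uncolored kept pair draws a tentative color from $\{1,\dots,2\Delta\}$. All kept pairs broadcast their tentative or final colors with $\nu=\gamma/12$. A tentative color becomes final if no neighbor announced it.

\emph{Sampling.} For each channel and color in turn, the kept pairs with that channel and color transmit for $K^5$ slots. These observations, and those made later during rounds, are a pair's \emph{samples}. A pair with $n$ samples of average $\hat\mu$ has the index
\[
U_v=\min\Big\{1,\ \hat\mu+C\big(\sqrt{\hat\mu\Lambda/n}+\Lambda/n\big)\Big\}.
\]

\subsection{The Access Phase (Allocation)}

Each kept pair has a \emph{priority} $p_v$ and is either \emph{fresh} or \emph{mature}.
\begin{itemize}
\item If its initial index exceeds $1/K$, it is fresh, and $p_v$ is the index rounded up to a multiple of $1/K$.
\item Otherwise it is mature, and $p_v$ is the index rounded up to a multiple of $\gamma$.
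\end{itemize}
When a pair \emph{updates}, it becomes mature and sets
\[
p_v\leftarrow\min\{p_v,\ \gamma\lceil U_v/\gamma\rceil\}.
\]

The \emph{key} of a pair is the tuple (priority, status, channel, color). Keys are ordered lexicographically, with fresh above mature. Conflicting pairs have distinct keys. Given a \emph{floor} $\varphi$, the \emph{candidates} are the kept pairs with $p_v\ge\varphi$. The \emph{greedy allocation} scans them in decreasing key order and accepts each one that conflicts with no pair accepted before.

The network moves from an old allocation with floor $\varphi$ to the greedy allocation with floor $\varphi'$ by a \emph{handover}, which has two steps.

\begin{enumerate}
\item The candidates and the pairs of the old allocation broadcast their keys with $\nu=\min\{\varphi,\varphi'\}/8$.
\item Each possible key of priority $p\ge\varphi'$ gets a window of $C\Lambda/p$ slots, in decreasing order. Let $s$ be the channel of the key.
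\begin{itemize}
\item A candidate with this key transmits on $s$ throughout the window, unless its cell already has an accepted pair. It is accepted if it gets a confirmation.
\item If a pair heard this key from a neighbor, its cell transmits on $s$ throughout the window if that pair has been accepted, and is silent otherwise.
\item All other cells follow the old allocation.
\end{itemize}
\end{enumerate}
A handover may be long, but a given cell takes part in only a few of its windows. The first handover starts from the empty allocation, with $\varphi=\varphi'$.

\subsection{The Stable Spectrum Sharing Phase (Exploitation)}

In a \emph{round}, the accepted pairs transmit in every slot. An \emph{epoch} consists of $dK$ short rounds followed by one long round, as specified in Algorithm~\ref{alg}. The short rounds ensure that no poorly sampled pair enters the long round. Their higher floor leaves out the weakest pairs, to which signalling is expensive.

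\begin{algorithm}[t]
\small
\caption{COAST (stopped at the horizon)}\label{alg}
\begin{algorithmic}[1]
\STATE Screen, color and sample; set the initial priorities
\LOOP
\FOR{$j=1,\dots,dK$}
\STATE Hand over to the greedy allocation with floor $K^{-3}$
\STATE Short round: play it for $K^6$ slots
\STATE The accepted \emph{fresh} pairs update
\ENDFOR
\STATE Hand over to the greedy allocation with floor $4\gamma$
\STATE Long round: play it for $K^8$ slots
\STATE All accepted pairs update
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Two Variants}\label{sec:var}

Both variants use $\gamma=1/\lceil\sqrt T\rceil$ and $\Lambda^2/\gamma$ initial samples. All pairs are mature from the start, every floor is $4\gamma$, and all accepted pairs update after each round.

\emph{With collision sensing.} Every successful transmission counts as confirmed. Screening is omitted, broadcasts use $\nu=1$, and each key gets a window of one slot. Every round lasts $1/\gamma$ slots.

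\emph{For small networks without collision sensing.} Consider the connected components of the kept pairs under conflict. After each handover, a component uses $L$ broadcasts with $\nu=\gamma/12$ to flood the smallest sample count among its accepted pairs. That count is the length of its next round. If it has no accepted pair, it stays silent until the end. Different components do not interact, so they need not remain synchronized.

\section{Theoretical Regret Analysis}

\begin{theorem}\label{thm:up}
The following hold on every network.
\begin{enumerate}
\item[(a)] Without collision sensing, COAST satisfies
\[\Reg(T)\lesssim t_{\rm mix}\,T^{5/9}.\]
\item[(b)] With collision sensing, the first variant satisfies
\[\Reg(T)\lesssim t_{\rm mix}\,T^{1/2}.\]
\item[(c)] Without collision sensing, the second variant satisfies
\[\Reg(T)\lesssim t_{\rm mix}\,L^2\,T^{1/2}.\]
\end{enumerate}
\end{theorem}

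\begin{theorem}\label{thm:low}
There are absolute constants $c_0,T_0$ with the following property. Let $T\ge T_0$, $S\ge1$, and
\[
(\log T)^{c_0}\le\Gamma\le T^{1/36},\qquad m=\Big\lceil\frac{\log T}{9\log\Gamma}\Big\rceil .
\]
There is a graph of maximum degree three with at most $(2T^{1/9})^m(\log T)^{c_0}$ cells on which every policy without collision sensing has
\[
\Reg(T)\ge\frac{T^{5/9}}{2\Gamma^2}
\]
for some Bernoulli rates that are i.i.d.\ over time. This holds even if the cells know the graph and their places in it, and share random bits.
\end{theorem}

The proofs are in the Appendix.

\begin{corollary}\label{cor}
Fix $\Delta\ge3$, $S$ and $t_{\rm mix}$, and let $\tilde\Theta$ hide powers of $\log(LT)$. With collision sensing,
\[
\Reg^*(T,L)=\tilde\Theta(T^{1/2})\quad\text{for } L\ge2 .
\]
Without collision sensing,
\[
\Reg^*(T,L)=\tilde\Theta(T^{5/9})\quad\text{for } \log L\ge\log^2T .
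\]
Moreover, for every $\eta>0$ there is an $a$ such that, without collision sensing, $\Reg^*(T,T^a)\ge T^{5/9-\eta}$ for all large $T$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:up}. Without sensing, apply Theorem~\ref{thm:low} with $\Gamma=(\log T)^{c_0}$, or with $\Gamma$ a small power of $T$.

With sensing, take two adjacent cells whose means on channel~1 are $1/2$ and $1/2\pm\varepsilon$, where $\varepsilon=1/(10\sqrt T)$. All other means are zero. By Pinsker's inequality, the two Bernoulli models are within total variation distance $1/4$ over $T$ slots. At most one cell succeeds on channel~1 in a slot, and the better cell loses at least $\varepsilon$ whenever it does not. So one of the models has regret at least $3\varepsilon T/8$.
\end{proof}

The separation already appears for $L\le T$: taking $\Gamma=T^{1/54}$ gives regret at least $T^{14/27}/2$. In particular, the polynomial dependence on $L$ in Theorem~\ref{thm:up}(c) cannot be removed.

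The following informal calculation explains the exponent. Let $R$ be the target regret. A pair of mean $\kappa$ can be ignored at cost $\kappa T$, or informed of each reallocation at cost $1/\kappa$. This allows about $E=R^2/T$ long rounds. A pair that enters a long round with $n$ samples costs $T/(E\sqrt n)$, so it needs $n=T^4/R^6$ samples. Collecting them with a priority inflated by $\delta$ costs $n\delta$, so $\delta=R/n$, and there are $E/\delta$ short rounds in total. A weak pair either follows these rounds or sits them out, at cost $(E/\delta)\min\{1/\kappa,\kappa n\}$. The worst case is $(E/\delta)\sqrt n$, which equals $R$ when $R^9=T^5$.

\section{Conclusion}

A network can learn a stable allocation from its own transmissions, with a worst-cell regret that grows only polylogarithmically in its size. The best exponent of the horizon is $1/2$ with collision sensing and $5/9$ without it. We have not optimized the dependence on $\Delta$, $S$ or the logarithms. The lower bound uses general bounded-degree graphs and a few cells with very small mean rates. The exponents without sensing for geometric graphs, and for the average cell, remain open.

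\section{Appendix}

Subsections A--D prove Theorem~\ref{thm:up}, and Subsections E--H prove Theorem~\ref{thm:low}.

\subsection{Correctness of the Subroutines}

\begin{lemma}\label{lem:iid}
It suffices to prove Theorem~\ref{thm:up}, without frames and without the factor $t_{\rm mix}$, for rates that are i.i.d.\ over time.
\end{lemma}

\begin{proof}
After one frame, each chain is within total variation distance $1/(LST^2)$ of stationarity, from any state \cite[Sec.~4.5]{lp}. So the at most $LST$ frame-end rates can be coupled with independent stationary rates, except with probability $1/T$. The set $I_t$ is constant within a frame. Hence the regret is at most $1$ plus the frame length times the i.i.d.\ regret.
\end{proof}

Assume from now on that the rates are i.i.d.\ over time. We may also assume $T\ge(d\Lambda)^{c_1}$ for a large absolute constant $c_1$, since otherwise $\Reg(T)\le T\lesssim1$. Each factor hidden by $\lesssim$ below is then at most $K$.

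\begin{lemma}\label{lem:good}
With probability at least $1-1/T$, all of the following hold.
\begin{enumerate}
\item[(i)] Discarded pairs have $\mu_v<\gamma$, and kept pairs have $\nu_v\ge\gamma/12$.
\item[(ii)] Every broadcast whose participants satisfy $\nu_v\ge\nu$ is correct. All kept pairs receive colors, and neighbors receive different ones.
\item[(iii)] Every index based on $n$ samples satisfies
\begin{equation}\label{eq:ucb}
\mu_v\le U_v\le\mu_v+O\big(\sqrt{\mu_v\Lambda/n}+\Lambda/n\big).
\end{equation}
\item[(iv)] Every handover produces the greedy allocation.
\end{enumerate}
\end{lemma}

\begin{proof}
We bound the probability that a given step is the first to fail. There are $O(L^2ST)$ events below. Each fails with probability at most $(2LST)^{-10}$ when $C$ is large.

(i) Since $(1-q)^\Delta\ge1/e$, the number of confirmations is binomial with mean between $C\Lambda\nu_v/(e\gamma)$ and $C\Lambda\nu_v/\gamma$, up to rounding. By the Chernoff bound, a pair is kept if $\nu_v\ge\gamma$ and discarded if $\nu_v<\gamma/12$.

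(ii) A listener gets no confirmation in a window in which a neighboring speaker transmits. In any other window, each slot gives a confirmation with probability at least $q\nu/e$. So the listener reads the bitwise OR of the words of its neighboring speakers. This OR is a valid encoding only if there is such a speaker and all of them hold the same message. In each trial, a given participant listens while a given neighbor is its only neighboring speaker with probability at least $q/e$. Hence every message is delivered. In the coloring, neighbors never finalize the same color, and each attempt succeeds with probability at least $1/2$.

(iii) Whether slot $t$ counts as a sample of $v$ is decided before $r_v(t)$ is drawn. The rates in these slots are therefore i.i.d., with variance at most $\mu_v$. Before the first failure these slots are free of collisions. Bernstein's inequality for each $n\le T$ gives \eqref{eq:ucb}.

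(iv) By \eqref{eq:ucb}, the initial index is at most $2\mu_v+O(\Lambda/K^5)\le2\mu_v+\gamma$. Rounding at most doubles it or adds $\gamma$, and priorities never increase. Hence $p_v\le4\mu_v+2\gamma$ at all times, and
\begin{equation}\label{eq:hear}
\nu_v\ge\mu_v\ge p_v/8\quad\text{whenever }p_v\ge4\gamma .
\end{equation}
All floors are at least $4\gamma$, so (ii) applies to the broadcast in each handover.

Consider a candidate $v$ that transmits in its window. Every neighbor that could use its channel has heard its key, and none has the same key. If one of them has been accepted, $v$ collides throughout the window. Otherwise they are all silent. By \eqref{eq:hear}, $v$ then gets a confirmation except with probability $(1-p_v/8)^{C\Lambda/p_v}$. This is the greedy rule.
\end{proof}

The complement of this event contributes at most $1$ to \eqref{eq:regret}. We now work on the event and bound the cumulative instability of an arbitrary cell $\ell$.

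\subsection{Regret in the Exploration and Allocation Phases}

The exploration phase and the first handover last $\lesssim K^5$ slots in total.

In a handover, the broadcast lasts $\lesssim1/\min\{\varphi,\varphi'\}$ slots. There are $4\Delta S$ keys for each priority, so the windows last at most
\[
4\Delta S\sum_{j=1}^{1/\gamma}\Big\lceil\frac{C\Lambda}{j\gamma}\Big\rceil\lesssim K^4
\]
slots. Every handover is therefore shorter than a short round.

Call a slot of a handover \emph{quiet} if all cells within distance two of $\ell$ follow the old allocation $I$. In a quiet slot, $g_v(I_t)=g_v(I)$ for every pair $v$ of $\ell$. A slot that is not quiet lies in the broadcast, or in the window of a key held by a cell within distance three of $\ell$. There are at most $S(\Delta+1)^3$ such windows, each of length $\lesssim1/\varphi'$. So a handover has $\lesssim1/\min\{\varphi,\varphi'\}$ slots that are not quiet.

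There are at most $K$ epochs. They contain at most $dK^2$ handovers between short rounds and at most $2K$ next to a long round. The total number of slots that are not quiet is thus
\[
\lesssim K^2\cdot K^3+K\cdot K^4\lesssim K^5 .
\]

\subsection{Regret in the Exploitation Phases}

The next lemma is the reason for the coarse rounding.

\begin{lemma}\label{lem:settle}
No fresh pair is accepted in a long round.
\end{lemma}

\begin{proof}
Whether a candidate is accepted depends only on the pairs with larger keys. For pairs of priority at least $1/K$, it therefore does not depend on which of the two floors is used.

Fix an epoch. We prove by induction on $j=0,\dots,K$ that after $dj$ short rounds, no fresh pair of priority above $1-j/K$ is accepted in the rest of the epoch. The case $j=0$ is trivial, and $j=K$ is the lemma.

Assume the claim for some $j<K$, and put $p=1-j/K$. From then until the long round, only fresh pairs of priority at most $p$ update, and their keys decrease. So the pairs of priority above $p$, their keys, and the accepted ones among them remain fixed.

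Call a fresh pair of priority $p$ \emph{eligible} if it conflicts with none of these accepted pairs. The other fresh pairs of priority $p$ are not accepted in the rest of the epoch. Fresh pairs precede mature pairs of equal priority. Hence each short round accepts a maximal conflict-free set of eligible pairs, and these become mature. While $v$ is eligible, each round thus removes an eligible member of $N[v]$. Since $|N[v]|\le d$, no eligible pair remains after $d$ rounds. Fresh priorities are multiples of $1/K$, so the claim holds for $j+1$.
\end{proof}

Attach the quiet slots of each handover to the preceding round. This at most doubles its length. Consider a round with allocation $I$ and floor $\varphi$, and a pair $v$ of cell $\ell$. If $v$ is not a candidate, then $g_v(I)\le\mu_v\le\varphi$. Otherwise some $u\in I\cap N[v]$ has $p_u\ge p_v\ge\mu_v$, so $g_v(I)\le p_u-\mu_u$. Consequently,
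\begin{equation}\label{eq:charge}
\max_s g_{(\ell,s)}(I)\le\varphi+\sum_{u\in I\cap V_\ell}(p_u-\mu_u),
\end{equation}
where $V_\ell$ is the set of at most $S(\Delta+1)$ pairs of $\ell$ and its adjacent cells.

Short rounds occupy $\lesssim K^8$ slots in total, and long rounds at most $K^9$. The floors therefore contribute $\lesssim K^8K^{-3}+K^9K^{-4}\lesssim K^5$.

It remains to sum $p_u-\mu_u$ over the slots in which a fixed pair $u$ is accepted. We use \eqref{eq:ucb} in three cases.
\begin{itemize}
\item While $u$ is fresh, $p_u-\mu_u\lesssim1/K$. By Lemma~\ref{lem:settle}, it is accepted as a fresh pair in at most one round, which is short. The cost is $\lesssim K^5$.
\item Once $u$ is mature, $p_u-\mu_u\lesssim K^{-3}$. Indeed, either it has updated with at least $K^6$ samples, or it has $\mu_u\le1/K$ and $K^5$ samples. All short rounds and its first long round together cost $\lesssim K^8K^{-3}=K^5$.
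\item After its first long round, $u$ has updated with at least $K^8$ samples, so $p_u-\mu_u\lesssim K^{-4}$. The remaining slots cost $\lesssim K^9K^{-4}=K^5$.
\end{itemize}
Every cell thus has cumulative instability $\lesssim K^5$. This proves Theorem~\ref{thm:up}(a).

\subsection{Regret of the Two Variants}

Lemma~\ref{lem:good} and \eqref{eq:charge} hold for both variants with the same proofs, since $\Lambda^2/\gamma$ initial samples again give $U_v\le2\mu_v+\gamma$. Exploration, the first handover and the floors cost $\lesssim\sqrt T$.

With collision sensing, there are $\lesssim\sqrt T$ rounds. Each handover lasts $\lesssim1/\gamma$ slots, of which $\lesssim1$ are not quiet. When $u$ is accepted for the $j$th time, it has at least $j/\gamma$ samples. Its total charge in \eqref{eq:charge} is
\[
\lesssim\sum_{j\le\gamma T+1}\gamma^{-1}\big(\sqrt{\gamma/j}+\gamma\big)\lesssim\sqrt T .
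\]
This proves (b).

In the second variant, every round doubles the sample count of some pair of the component. So a component has $\lesssim L$ rounds. Each handover with its flooding lasts $\lesssim L\sqrt T$ slots, and we count all of them as lost. A pair with $n$ samples plays a round of length $h\le n$. Its charge is $\lesssim h/\sqrt n+h\gamma$, and $h/\sqrt n\le3(\sqrt{n+h}-\sqrt n)$. These charges sum to $\lesssim\sqrt T$. This proves (c). \hfill$\square$

\subsection{The Hard Networks}

In the rest of the Appendix, $\lesssim$ hides a factor $(\log T)^c$, where $c$ is absolute and does not depend on $c_0$. We take $c_0$ and then $T_0$ large. Put
\[
K=T^{1/9},\qquad R=K^5/\Gamma^2,
\]
and let $D$ be the power of two in $[K,2K)$. Let $\tau_0=T$, and for $1\le i\le m$ put
\[
\tau_i=\frac{T}{\Gamma^i},\qquad\varepsilon_i=\frac R{\tau_i},\qquad n_i=\Big\lfloor\frac1{\Gamma\varepsilon_i^2}\Big\rfloor .
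\]
The assumptions on $\Gamma$ and $m$ give $m\le\log T$, $R\ge\sqrt T$, and
\begin{equation}\label{eq:par}
\frac{K^8}{\Gamma}<\tau_m\le K^8,\quad\varepsilon_i<\frac1{\Gamma K^3},\quad K^6\le n_i\le\tau_i .
\end{equation}
All channels except channel~1 have rate zero. The \emph{mean} and the \emph{blocking gain} of a cell refer to channel~1. Its \emph{state} in a slot is $1$ if it is successful on channel~1, and $0$ otherwise.

We build a circuit of NOR gates. Each gate is a cell, and each wire is an edge of $G$.

\emph{Counters.} A counter is a complete binary tree with $D$ leaves, called \emph{positions}. The rightmost one is the \emph{default} position, and the others are \emph{test} positions. There is one counter in tier~1. Each position of tier $i<m$ has a child counter in tier $i+1$. The \emph{path} of a position $z$ consists of all nodes from the root of the tier-1 counter down to $z$.

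Each node $u$ has two signals, $e_u$ (enabled) and $a_u$ (active). At an internal node with left child $u0$ and right child $u1$, the circuit computes
\begin{equation}\label{eq:counter}
e_{u0}=e_u,\quad e_{u1}=e_u\wedge\neg a_{u0},\quad a_u=a_{u0}\vee a_{u1}.
\end{equation}
At the root of the child counter of $z$ it computes $e=a_z$, and at the root of tier~1 it sets $e=1$. At a default position it computes $a_z=e_z$.

A test position $z$ has a special cell, its \emph{probe}, which is not a gate. The probe has three neighbors: an input gate that computes $\neg e_z$, a gate through which its state is copied to $a_z$, and a pendant \emph{reference} cell.

\emph{Buses and weak cells.} Let $J=2\lceil\log_2(TD^m)\rceil\lesssim1$. Each position $z$ has a \emph{code} $c(z)\in\{0,1\}^J$. For each tier $i$, a bus of $J$ signals runs from the tier-$i$ positions up to the root of tier~1.
\begin{itemize}
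\item At a tier-$i$ position $z$, it carries $c(z)$.
\item At an internal node $u$, it takes its value from $u0$ if $a_{u0}=1$, and from $u1$ otherwise.
\item At a position of an earlier tier, it takes its value from the root of the child counter.
\end{itemize}
At the root of tier~1, for each $j=2,\dots,\lceil\log_2T\rceil$, the bus is copied to $J$ \emph{output gates}. Each output gate has a pendant \emph{weak cell} of mean $2^{-j}$. These $J$ weak cells form the \emph{bank} $(i,j)$.

\emph{Implementation.} Each signal is the state of one gate and is read by at most two nodes. Each relation above is implemented by gates that belong to the node at which it is computed. We use NOR gates with two inputs and one output, NOT gates with at most two outputs, and sources, which are NOR gates with no input. A code bit is a NOT gate fed by a source. The maximum degree is then three, and every node owns $\lesssim1$ gates. There are at most $4D^m$ nodes, which gives the stated number of cells.

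The wiring, including the probes, is acyclic. To see this, order the counters by tier, each counter depth first from left to right, and then the buses from the bottom up. A directed path meets at most one counter per tier before it climbs a bus. So the longest directed path has $H\lesssim K$ wires.

\emph{Means.} Let $\delta=1/(8H)$. By \eqref{eq:par}, $\varepsilon_i\le\delta$. A gate or probe has the \emph{nominal mean} $5/8-2\delta h\in[3/8,5/8]$, where $h$ is the length of the longest directed path ending in it. Gates have their nominal means. A reference cell has the nominal mean of its probe.

The instance is drawn at random, with all of the following choices independent.
\begin{itemize}
\item Each probe is \emph{planted} with probability $\pi=(\log T)^3/D$. A tier-$i$ probe has its nominal mean plus $\varepsilon_i$ if it is planted, and minus $\varepsilon_i$ otherwise.
\item Each code is uniform. To set a code bit to $1$, we give its source mean zero and regard that source as deleted from the circuit. It remains a vertex of $G$.
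\end{itemize}
The graph does not depend on these choices. With probability $1-o(1)$, every counter contains a planted probe.

Fix a policy, and let $\Ev$ be the event that every cell has cumulative instability at most $R$. We will show that $\Pr(\Ev)\le1/2$, where the probability includes the choice of instance. Some instance then has $\Reg(T)\ge R/2$, as required.

\subsection{How Long a Position Can Be Held}

A gate is \emph{faulty} in a slot if its state is not the NOR of the states of its inputs. Adjacent cells cannot both have state $1$. So a faulty gate and all its inputs have state $0$. Its other neighbors have means smaller by at least $\delta$, so its blocking gain is at least $\delta$. On $\Ev$, each gate is therefore faulty in at most $R/\delta\lesssim K^6/\Gamma^2$ slots.

A path owns $\lesssim1$ gates, and a counter owns $\lesssim K$ gates. Hence, on $\Ev$:
\begin{itemize}
\item[(F1)] A given path has a faulty gate in at most $K^6/2$ slots.
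\item[(F2)] A given counter has a faulty gate in at most $K^8$ slots.
\end{itemize}

A position $z$ is \emph{current} in a slot if its path has no faulty gate and $a_z=1$. Let $T_z$ be the number of slots in which $z$ is current. A tier-$i$ probe is \emph{examined} once it has had state $1$ in more than $n_i$ slots. A position is \emph{solved} if it has a planted probe that is examined by time $T$.

\begin{lemma}\label{lem:dwell}
\begin{enumerate}
\item[(i)] In each slot, at most one position $z$ of tier $i$ is current. If there is one, the output gates of every bank $(i,j)$ have the states $c(z)$.
\item[(ii)] Suppose a counter has no faulty gate, and it is in tier~1 or its parent position is current. Then one of its positions is current.
\item[(iii)] Suppose $\Ev$ holds and every counter has a planted probe. Then every unsolved tier-$i$ position has $T_z\le2\tau_i$.
\end{enumerate}
\end{lemma}

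\begin{proof}
(i) Let $z$ be current. Then $e_z=1$: for a test position, the probe has state $1$, so its input gate has state $0$. By \eqref{eq:counter}, every node above $z$ in its counter has $a=e=1$. Also, $a_{u0}=0$ wherever the path turns right at $u$. Since $e=1$ at the root, the parent position, if any, is current, and the argument repeats. Thus the path turns left at $u$ exactly when $a_{u0}=1$. This determines $z$ and shows that the bus delivers $c(z)$.

(ii) The root is enabled. If no test position is active, \eqref{eq:counter} enables the default position, which is then active.

(iii) If $z$ has an unplanted probe, its reference cell has blocking gain $\varepsilon_i$ whenever $z$ is current. So $T_z\le R/\varepsilon_i=\tau_i$. If $z$ has a planted probe that is not examined, then $T_z\le n_i\le\tau_i$.

Finally, let $z$ be a default position, and let $z'$ be a position of the same counter with a planted probe. Take a slot in which $z$ is current and the path of $z'$ has no faulty gate. The two paths part at a node $u$ with $e_{u0}=1$ and $a_{u0}=0$. Applying \eqref{eq:counter} down to $z'$ gives $e_{z'}=1$ and $a_{z'}=0$. The planted probe and its input gate then both have state $0$, so the probe has blocking gain at least $\varepsilon_i$. There are at most $\tau_i$ such slots. By (F1) and \eqref{eq:par}, $T_z\le\tau_i+K^6/2\le2\tau_i$.
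\end{proof}

\subsection{How Many Positions the Weak Cells Can Follow}

This is the only step that uses the absence of collision sensing.

\begin{lemma}\label{lem:comm}
With probability $1-o(1)$, either $\Ev$ fails or, for every tier $i$ and every $n\in[1,T]$,
\begin{equation}\label{eq:comm}
\sum_{z\text{ in tier }i}\min\{T_z,n\}\lesssim R\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
Fix a bank $(i,j)$ and put $\kappa=2^{-j}$. There are $\lesssim1$ banks and weak cells, so the failure probabilities below sum to $o(1)$.

\emph{Few observations can be altered.} Suppose a weak cell $w$ and its output gate both transmit on channel~1. Then the gate and all its neighbors have state $0$, so the gate has blocking gain at least $3/8$. On $\Ev$ there are at most $3R$ such slots. Call such a slot an \emph{erasure} if the rate of $w$ on channel~1 is $1$ in it. This rate is independent of the past and of the actions in that slot. By the Chernoff bound, except with probability $2^{-\log^2T}$, the first $\lceil3R\rceil$ such slots contain at most
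\[
M=\lceil24\kappa R+\log^2T\rceil
\]
erasures.

\emph{The bank has few possible behaviors.} Condition on all random bits of the policy and on the entire rate sequences of the weak cells. The codes are independent of these data. A weak cell observes its rate if it transmits on channel~1 and the slot is not an erasure. In every other case it observes $0$. By induction on time, its whole sequence of actions is a function of its set of erasures. So there are at most $(T+1)^{MJ}$ action sequences of the bank with at most $M$ erasures per cell. This list of sequences does not depend on the codes.

\emph{Each behavior matches few codes.} In a slot, the bank \emph{displays} the word in $\{0,1\}^J$ that has a $0$ exactly for the weak cells transmitting on channel~1. A fixed action sequence displays at most $T$ words. The probability that they include the codes of at least $N$ tier-$i$ positions is at most
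\[
(D^mT2^{-J})^N\le2^{-JN/2}.
\]
Take $N=2\lceil M\log_2(T+1)\rceil+2\lesssim1+\kappa R$. By a union bound, except with probability $2^{-J}$, every sequence on the list displays the codes of fewer than $N$ positions.

\emph{The other positions are seldom current.} Suppose $z$ is current and the displayed word is not $c(z)$. If an output gate has state $1$, its weak cell is not on channel~1, so the two bits agree. By Lemma~\ref{lem:dwell}(i), some output gate therefore has state $0$ while its weak cell is not on channel~1. That weak cell has blocking gain $\kappa$. On $\Ev$, this happens in at most $JR/\kappa$ slots.

At most one tier-$i$ position is current in each slot. Therefore
\[
\sum_{z\text{ in tier }i}\min\{T_z,n\}\le Nn+JR/\kappa .
\]
Choose the bank with $1/(8\sqrt n)\le\kappa\le1/(4\sqrt n)$. The right side is then $\lesssim n+R\sqrt n$. Since $\sqrt n\le\sqrt T\le R$, this gives \eqref{eq:comm}.
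\end{proof}

\subsection{Completing the Lower Bound}

Let $Z_i$ be the number of solved positions in tier $i$.

\begin{lemma}\label{lem:search}
With probability at least $3/4-o(1)$, either $\Ev$ fails or
\[
\sum_{i=1}^m\tau_{i-1}Z_i\lesssim T\,\Gamma^{-5/2}.
\]
\end{lemma}

\begin{proof}
Suppose that $\Ev$ and \eqref{eq:comm} hold. By (F1) and \eqref{eq:par}, a tier-$i$ position with an examined probe has $T_z\ge n_i/2$. Apply \eqref{eq:comm} with $n=n_i$. The number of examined tier-$i$ probes is then at most a deterministic integer
\[
N_i\lesssim R/\sqrt{n_i}\lesssim R\varepsilon_i\sqrt\Gamma .
\]
Let $Y_i$ be the number of planted probes among the first $N_i$ tier-$i$ probes to be examined, with ties broken in a fixed order. Under the above supposition, $Z_i\le Y_i$. We now bound $Y_i$ without that supposition.

Give each probe an i.i.d.\ tape of rates, and let its $k$th successful transmission on channel~1 read the $k$th entry. This does not change the law of the process. Call the first $n_i$ entries its \emph{prefix}.

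The log-likelihood ratio of one entry, planted against unplanted, is $O(\varepsilon_i)$ in absolute value. Its mean is $O(\varepsilon_i^2)$ under either hypothesis. Since $n_i\varepsilon_i^2\le1/\Gamma$, Hoeffding's inequality shows that the likelihood ratio of a prefix exceeds $2$ with probability $e^{-\Omega(\Gamma)}$. There are $e^{O(\log^2T)}$ probes. So with probability $1-o(1)$, all these ratios are at most $2$.

Condition on such prefixes, the codes, the rates of all other cells, and the random bits of the policy. The probes are still planted independently, each with probability at most $2\pi$. The actions in a slot are determined by the conditioned data and the tapes of the probes examined in earlier slots. Hence, at the moment a probe becomes examined, it is planted with conditional probability at most $2\pi$. The conditional expectation of $Y_i$ is thus at most $2\pi N_i$.

By Markov's inequality, with conditional probability at least $3/4$,
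\[
\sum_i\tau_{i-1}Y_i\le8\pi\sum_i\tau_{i-1}N_i\lesssim\frac{R^2\Gamma^{3/2}}{K}=T\,\Gamma^{-5/2}.
\]
Here we used $\tau_{i-1}\varepsilon_i=R\Gamma$, $\pi\lesssim1/K$ and $m\lesssim1$.
\end{proof}

With probability more than $1/2$, every counter has a planted probe and the events of Lemmas~\ref{lem:comm} and~\ref{lem:search} hold. Suppose that $\Ev$ holds as well. We derive a contradiction by counting slots.

Give the tier-1 counter a formal parent position of tier $0$, which is always current and is not solved. It has $T_z=\tau_0$. For a given slot, let $i$ be the largest tier that has an unsolved current position, and let $z$ be that position. There are three cases.

\emph{Case 1: $i=m$.} By Lemma~\ref{lem:dwell}(iii) and \eqref{eq:par}, $T_z\le2K^8$. By \eqref{eq:comm}, the number of such slots is $\lesssim RK^4=T/\Gamma^2$.

\emph{Case 2: $i<m$, and the child counter of $z$ has a faulty gate.} By (F2), each $z$ accounts for at most $\min\{T_z,K^8\}$ such slots. Tier $0$ contributes at most $K^8\le T/\Gamma^2$. By \eqref{eq:comm}, the other tiers contribute $\lesssim T/\Gamma^2$ in total.

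\emph{Case 3: $i<m$, and the child counter of $z$ has no faulty gate.} By Lemma~\ref{lem:dwell}(ii), one of its positions is current. By the choice of $i$, that position is solved. At most $Z_{i+1}$ tier-$i$ positions have a solved position in their child counter, and each unsolved one among them is current in at most $2\tau_i$ slots. By Lemma~\ref{lem:search}, the number of such slots is $\lesssim T\Gamma^{-5/2}$.

Every slot falls in one of these cases, so $T\lesssim T/\Gamma^2$. This is false for large $c_0$, because $\Gamma\ge(\log T)^{c_0}$. Hence $\Pr(\Ev)\le1/2$, which proves Theorem~\ref{thm:low}. \hfill$\square$

\end{document}
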